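# The Price of Valid Prediction Sets under an Unknown Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction keeps its coverage under covariate shift when the density ratio is known. When the ratio is learned, existing guarantees lose either the estimation error of the ratio, or $n^{-1/2}$ plus a product of two nuisance errors. How much of this loss is necessary has been open. We answer the question in the structure-agnostic setting, where the ratio and the conditional law of the conformity score are accessible only through lists of black-box candidates.

For every pair of approximation profiles, the minimax excess size of a valid prediction set equals the area of an explicit planar region, up to constant factors and an additive $O(\log^2 n/n)$. With one estimate of each nuisance, the area is the product of their errors, so the doubly robust product cannot be improved. With longer lists, the area can be far below the product of the learning rates. For example, if the ratio is one of $e^d$ candidates and nothing is assumed about the labels, the area is $d/n$, whereas the known guarantee is $\sqrt{d/n}$. A single procedure attains the optimal coverage error without knowing the profiles. The lower bound covers all randomized set-valued procedures, even when the target covariate law is known.

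## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be labeled observations from a source law $P$. Let $X'_1,\dots,X'_m$, with $m\ge n$, be unlabeled covariates from a target law $Q$. All observations are independent. The two laws share the conditional distribution of $Y$ given $X$. The ratio $w=dQ_X/dP_X$ is unknown, but it is at most a known constant $B\ge2$. We seek a possibly randomized set $\hat C(x)\subseteq\mathcal Y$ that is *valid*:

$$
\operatorname{cov}(\hat C):=\Pr\{Y\in\hat C(X)\}\ \ge\ \beta:=1-\alpha. \tag{1}
$$

The probability is over the data, the randomization and a fresh $(X,Y)\sim Q$. Subject to (1), we want to minimize the size $\operatorname{len}(\hat C):=\mathbb E\,\nu(\hat C(X))$, where $\nu$ is a finite measure on $\mathcal Y$.

As usual in conformal prediction, we are given a real score $S(x,y)$, assumed to have no atoms under $P$. For $t\in[-\infty,\infty]$ put

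$$
C_t(x)=\{y:S(x,y)\le t\},\quad F(t\mid x)=P(S\le t\mid X=x),\quad G(t)=Q(S\le t),\quad L(t)=\operatorname{len}(C_t).
$$

An oracle that knows $Q$ uses the least $t^*$ with $G(t^*)=\beta$ and attains size $L^*=L(t^*)$. We call $\operatorname{len}(\hat C)-L^*$ the *excess size*. Since $G(t)=\mathbb E_P[w(X)F(t\mid X)]$, the problem has two nuisance functions, $w$ and $F$. What is known about them varies between applications.

**Example 1.1 (Two fitted models).** A classifier and a conditional distribution estimator, trained on other data, supply $\hat w$ and $\hat F$ with errors $\epsilon_w$ and $\epsilon_F$.

**Example 1.2 (A model for the shift only).** The ratio belongs to a given class, and the law of $Y$ given $X$ is arbitrary. This keeps the distribution-free treatment of labels that motivates conformal prediction.

When $w$ is known, weighted conformal prediction satisfies (1) (Tibshirani et al., 2019). Exact validity is also possible when $w$ lies in a known finite-dimensional linear space (Gibbs et al., 2025). For general learned nuisances, the sharpest guarantees we know bound the loss of coverage by a constant times

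$$
\|\hat w-w\|\qquad\text{or}\qquad n^{-1/2}+\|\hat w-w\|\,\|\hat F-F\|. \tag{2}
$$

The first is due to Lei and Candès (2021), and it holds already in $L^1$. The second is the doubly robust bound of Yang et al. (2024); see also Qiu et al. (2023) and Barnatchez et al. (2026).

The negative results of Qiu et al. and Yang et al. are qualitative: without information on the nuisances, valid sets are uninformative. The minimax bounds of Isaev et al. (2026) concern a known shift. To our knowledge, no earlier result determines whether the losses in (2) are necessary.

We study this question in the structure-agnostic framework of Balakrishnan et al. (2023), which assumes only that given black-box estimates are accurate. In that framework, Jin and Syrgkanis (2025) proved that the product of errors is optimal for estimating linear functionals, including under covariate shift. Gu (2025) proposed separating a learner's approximation error from its stochastic error. Gu et al. (2026) showed that the product can then be improved, and Hu and Simchi-Levi (2026) obtained the sharp risk of the partial linear model in terms of these errors. These works concern point estimation.

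**Contributions.** We determine the optimal loss for prediction sets, allowing an arbitrary trade-off between approximation and complexity for each nuisance.

- In Example 1.1, every valid procedure has excess size $\Omega(\epsilon_w\epsilon_F)$, at every sample size. The term $n^{-1/2}$ in (2) is unnecessary.
- In general, the optimal loss is the area $\Psi_n$ defined in (4). One procedure has coverage error $O(\Psi_n+\log n/n)$ without knowing the accuracy of any candidate.
- In Example 1.2, with a finite class or an entropy exponent below two, the optimal loss is the *square* of the rate for learning $w$.

**Techniques.** The upper bound fits both nuisances by defensive forecasting (Vovk et al., 2005). A joint fixed point makes each residual nearly orthogonal to the errors of *both* forecasts relative to every candidate. This is a form of multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2022). Balancing one nuisance against a class for the other is an established way to remove first-order error (Hirshberg and Wager, 2021; Gu et al., 2026). Doing so in both directions and at all resolutions gives our adaptive rate. A recursion like that of Gibbs and Candès (2021) then removes the $n^{-1/2}$ term from the marginal coverage.

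The lower bound uses two devices from Jin and Syrgkanis (2025). One composes two perturbations along directions that leave a nuisance exactly unchanged. The other balances a partition of the covariate space under several measures at once. Section 2.2 describes what else is needed.

### 1.1 Notation

An *instance* is a pair $(P,Q)$ as above. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(P_X)$. For conditional distribution functions, $\|F-F'\|=\sup_t\|F(t\mid\cdot)-F'(t\mid\cdot)\|$. We put $\tau_0=\sqrt{\log n/n}$. Unless stated otherwise, $C$ is a constant that depends only on $B$ and may change between lines. All procedures are jointly measurable.

## 2 Overview of our results

### 2.1 The rate in brief

A *library* for $w$ is a fixed sequence $\mathcal W=(w_1,w_2,\dots)$ of functions with values in $[0,B]$. A library for $F$ is a fixed sequence $\mathcal F=(F_1,F_2,\dots)$ of conditional distribution functions. A finite library is extended by repeating its last entry. The entries may be models trained on other data, or successively finer nets of a function class.

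Given nonincreasing *profiles* $a,b:[0,\infty)\to[0,\infty]$, let $\mathcal M(\mathcal W,\mathcal F;a,b)$ be the set of instances such that

$$
\min_{j\le e^D}\|w-w_j\|\le a(D),\qquad \min_{j\le e^D}\|F-F_j\|\le b(D)\qquad\text{for all }D\ge0. \tag{3}
$$

Constant profiles give Example 1.1, and $b\equiv1$ gives Example 1.2. Put $\bar a(z)=\min\{1,a(nz^2)\}$ and $\bar b(z)=\min\{1,b(nz^2)\}$, and define

$$
\Psi_n=\operatorname{Area}\big\{(r,s)\in[0,1]^2:\ r\le\bar a(r\vee s),\ \ s\le\bar b(r\vee s)\big\}. \tag{4}
$$

To interpret this region, perturb $w$ by $r$ and $F$ by $s$ along a common direction. The perturbation can escape detection if the direction is one of about $e^{n(r\vee s)^2}$ possibilities. The two inequalities say that the model has room for that many.

**Main result (informal).** *In the worst case over libraries with profiles $a,b$, the least excess size compatible with validity is of order $\Psi_n$, up to an additive $O(\log^2n/n)$.*

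The area has a simple closed form. Let

$$
\tau_a=\sup\{z\in[0,1]:z\le\bar a(z)\},\qquad \tau_b=\sup\{z\in[0,1]:z\le\bar b(z)\}.
$$

These are the usual model-selection rates for the two nuisances. If $\tau_a\le\tau_b$, Lemma B.1 gives

$$
\Psi_n=\tau_a^2+\int_{\tau_a}^{\tau_b}\bar a(z)\,dz\ \le\ \tau_a\tau_b, \tag{5}
$$

and the other case is symmetric. The doubly robust product $\tau_a\tau_b$ is the area of a rectangle that contains the region.

### 2.2 Why lower bounds for estimation do not suffice

Coverage is an expectation, so it can be correct without any accurate estimate of $G$. Returning $\mathcal Y$ with probability $\beta$, and the empty set otherwise, is exactly valid. A lower bound must therefore involve size, and it must allow sets of arbitrary shape. We use a Neyman–Pearson argument for this.

In addition, $\Psi_n$ may be much smaller than $n^{-1/2}$. Hypotheses at a small constant total variation distance say nothing about coverage on that scale. Our mixture is within $O(1/n)$ of the null, yet it moves the law of the test point by order $\Psi_n$.

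Finally, a perturbation at one resolution certifies only one rectangle inside the region (4). We superpose perturbations at many resolutions to obtain the whole area without a logarithmic loss.

## 3 Optimality of the product rate: the case of two fixed estimates

We begin with Example 1.1. For $\epsilon_w,\epsilon_F\in[0,1]$, let $\mathcal M_1$ consist of the instances with $\|w-\hat w\|\le\epsilon_w$ and $\|F-\hat F\|\le\epsilon_F$. Our coverage guarantees need no smoothness. To bound size, we ask that size be a smooth enough function of coverage.

**Definition 3.1 (Regular instance).** An instance is *$\Lambda$-regular* if there is $\Lambda_1\in[0,\Lambda]$ such that

$$
L(t)-L^*\le\Lambda_1\,(G(t)-\beta)+\Lambda\,(G(t)-\beta)^2\qquad\text{for all }t\in[-\infty,\infty].
$$

**Theorem 3.1 (Upper bound for two estimates).** *For $n\ge n_0(B,\alpha)$, there is a procedure that is valid on $\mathcal M_1$ and has excess size at most $C\Lambda(\epsilon_w\epsilon_F+\log^2n/n)$ at every $\Lambda$-regular instance of $\mathcal M_1$.*

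This is the case of constant profiles in Theorem 4.1(iv). The lower bound holds around any instance at which the score is efficient and the labels are not degenerate.

**Assumption 3.1 (Anchor).** The instance $(P^0,Q^0)$, with nuisances $w^0,F^0$, satisfies the following conditions.

1. $P^0_X$ is atomless and $w^0\le B/2$.
2. $Y$ given $X$ has a density $p(y\mid x)$ with respect to $\nu$.
3. The oracle set is $C^*(x)=\{y:p(y\mid x)\ge\lambda\}$ for some $\lambda>0$, and $Q^0\{p(Y\mid X)=\lambda\}=0$.
4. With $c^*(x)=P^0(Y\in C^*(x)\mid X=x)$, we have $v:=\mathbb E_{Q^0}[c^*(X)(1-c^*(X))]>0$.

A subscript $0$ indicates evaluation at the anchor.

**Example 3.1.** Let $X$ be uniform on $[0,1]$ under both laws. Let $Y$ be independent of $X$, with Lebesgue density $3/2-y$ on $[0,1]$, and let $S(x,y)=y$. Assumption 3.1 holds with $v=\alpha\beta$ and $\lambda\in[1/2,3/2]$. The inverse of $G$ has first derivative at most $2$ and second derivative at most $8$, so this anchor is $4$-regular.

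**Theorem 3.2 (Lower bound for two estimates).** *Let $(\hat w,\hat F)=(w^0,F^0)$ come from an anchor satisfying Assumption 3.1. There is $c>0$, depending only on the anchor, $\alpha$ and $B$, such that for all $n,m,\epsilon_w,\epsilon_F$ and every procedure $\hat C$,*

$$
\sup_{\mathcal M_1}\{\beta-\operatorname{cov}(\hat C)\}+\lambda\{\operatorname{len}_0(\hat C)-L_0^*\}\ \ge\ c\,\epsilon_w\epsilon_F .
$$

*This holds even if $Q_X$ is known and the errors are bounded in supremum norm.*

The proof is in Appendix D. For a valid procedure the first term is nonpositive. Such a procedure must therefore enlarge its sets by order $\epsilon_w\epsilon_F$ even when both estimates happen to be exact.

## 4 General error rates of jointly calibrated prediction sets

### 4.1 The procedure

Form the triples $O_i=(X_i,Y_i,X'_i)$ and divide them into four folds of size $N=\lfloor n/4\rfloor$. Put

$$
\bar B=2B+1,\qquad \delta=\frac{3\bar B\log n}{\sqrt N},\qquad \kappa=\frac{\log n}{4\delta N}.
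$$

Let $n_0\ge8$ be such that $3\delta<\min\{\beta,\alpha/2\}$ and $2\log n\le N$ for all $n\ge n_0$.

**Step 1: a grid.** Let $\mathcal T$ consist of $\pm\infty$ and the scores observed in the first fold.

**Step 2: joint forecasting.** Perform the following on the second fold, separately for each finite $t\in\mathcal T$. For $j\ge1$, put $g_j^w=w_j/B$ and $g_j^F=F_j(t\mid\cdot)$. For a proposed forecast $q=(q^w,q^F)\in[0,1]^2$, put $g_0^w=q^w$ and $g_0^F=q^F$. The forecast is thus treated as entry zero of each library.

A *bet* is a tuple $\iota=(k,j,l,\eta)$ with $k\in\{w,F\}$, integers $j,l\ge0$, and $\eta\in2^{\mathbb Z}$. Its stake and prior weight are

$$
\varphi_\iota(x,q)=\operatorname{clip}_{[-1/2,1/2]}\big(\eta\,(g_j^k-g_l^k)(x,q)\big),\qquad 
\pi_\iota=\frac{\min\{\eta,1/\eta\}}{6(j+1)(j+2)(l+1)(l+2)}.
$$

The weights sum to one. Each bet has two accounts $\Gamma_\iota^w,\Gamma_\iota^F$, both initially equal to $\pi_\iota$.

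In round $i=1,\dots,N$, let $H^\ell(x,q)=\sum_\iota\Gamma^\ell_\iota\varphi_\iota(x,q)$ for $\ell\in\{w,F\}$. For each $x$, choose the forecast $\hat g_i(x)\in[0,1]^2$ as a fixed point of

$$
q\mapsto\operatorname{clip}_{[0,1]^2}\big(q+(H^w,H^F)(x,q)\big).
$$

The series converge uniformly, so this map is continuous in $q$. Brouwer's theorem gives a fixed point, and the measurable selection theorem lets us choose it measurably. By the fixed-point equation,

$$
H^\ell(x,\hat g_i(x))\,\big(q'-\hat g_i^\ell(x)\big)\le0\qquad\text{for all }q'\in[0,1],\ \ell\in\{w,F\}. \tag{6}
$$

Next observe $O_i$, and write $\varphi=\varphi_\iota(\cdot,\hat g_i(\cdot))$. Multiply each $\Gamma_\iota^\ell$ by $1+\xi^\ell_{\iota,i}$, where

$$
\xi^w_{\iota,i}=\tfrac12\big\{\varphi(X_i')/B-\varphi(X_i)\hat g_i^w(X_i)\big\},\qquad
\xi^F_{\iota,i}=\tfrac12\varphi(X_i)\big\{\mathbf 1\{S(X_i,Y_i)\le t\}-\hat g_i^F(X_i)\big\}.
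$$

After the last round, form the averaged doubly robust score

$$
\psi_t(x,y,x')=\frac1N\sum_{i=1}^N\Big[\hat g_i^F(x')+B\hat g_i^w(x)\big\{\mathbf 1\{S(x,y)\le t\}-\hat g_i^F(x)\big\}\Big].
$$

Put $\psi_{-\infty}=0$ and $\psi_\infty=1$. For a distribution $\mu$ on $\mathcal T$, write $\psi_\mu=\int\psi_t\,d\mu(t)$, and extend other functions of $t$ in the same way.

**Step 3: a bracket.** Let $\hat G(t)$ be the mean of $\psi_t$ over the third fold. Choose distributions $\mu_-$ and $\mu_+$, each supported on two consecutive grid points, with $\hat G(\mu_\pm)=\beta\pm3\delta$. They exist because $\hat G(-\infty)=0$ and $\hat G(\infty)=1$.

**Step 4: a mixing weight.** Let $\mu_\theta=(1-\theta)\mu_-+\theta\mu_+$ and $\theta_0=1/2$. Over the fourth fold, iterate

$$
\theta_i=\operatorname{clip}_{[0,1]}\big(\theta_{i-1}-\kappa\{\psi_{\mu_{\theta_{i-1}}}(O_i)-\beta\}\big).
$$

Draw $T\sim\mu_{\theta_N}$ and return $\hat C=C_T$.

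### 4.2 The guarantee

The procedure does not use the profiles. The next theorem therefore applies with the smallest profiles that the true instance satisfies.

**Theorem 4.1 (General upper bound).** *Let $n\ge n_0$. For all libraries and profiles, and every instance in $\mathcal M(\mathcal W,\mathcal F;a,b)$, the following hold.*

*(i) $|\operatorname{cov}(\hat C)-\beta|\le C(\Psi_n+\log n/n)$.*

*(ii) With probability at least $1-2/n$, $|G(T)-\beta|\le C(\Psi_n+\log n/\sqrt n)$.*

*(iii) If the instance is $\Lambda$-regular, then $\operatorname{len}(\hat C)-L^*\le C\Lambda(\Psi_n+\log^2n/n)$.*

*(iv) If $a,b$ are known, raising the nominal level gives a procedure that satisfies (1) throughout the model and still satisfies (iii).*

The proof is in Appendix C.

## 5 Optimality of joint calibration: the general case

**Theorem 5.1 (General lower bound).** *Fix an anchor satisfying Assumption 3.1. There is $c>0$, depending only on the anchor, $\alpha$ and $B$, with the following property. For every $n\ge2$ and all profiles $a,b$, there are finite libraries starting with $w^0$ and $F^0$ such that every procedure satisfies*

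$$
\sup_{\mathcal M(\mathcal W,\mathcal F;a,b)}\{\beta-\operatorname{cov}(\hat C)\}+\lambda\{\operatorname{len}_0(\hat C)-L_0^*\}\ \ge\ c\,\Psi_n-\frac{6\log n}{n}.
$$

*This holds even if $Q_X$ is known and (3) is required in supremum norm.*

The proof is in Appendix D. To combine the two bounds, define the *price of validity*

$$
\mathfrak P_n(a,b)=\sup_{S,\nu,\mathcal W,\mathcal F}\ \ \inf_{\hat C\text{ valid on }\mathcal M}\ \ \sup_{\Lambda\text{-regular }(P,Q)\in\mathcal M}\{\operatorname{len}(\hat C)-L^*\}.
$$

Here $\mathcal M=\mathcal M(\mathcal W,\mathcal F;a,b)$, and the outer supremum also ranges over the sample spaces.

**Corollary 5.1 (Sharp price of validity).** *For $\Lambda\ge4$ and $n\ge n_0$, there are constants $c,C>0$, depending only on $\alpha,B,\Lambda$, such that for all profiles,*

$$
c\,\Psi_n-C\frac{\log n}{n}\ \le\ \mathfrak P_n(a,b)\ \le\ C\,\Psi_n+C\frac{\log^2n}{n}.
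$$

*Proof.* Apply Theorem 4.1(iv), and apply Theorem 5.1 to Example 3.1. ∎

## 6 Instantiating the rate

Each rate below follows from (4) or (5). We suppress the additive terms of Corollary 5.1.

### 6.1 Finitely many candidates

Suppose that the libraries have $e^{d_w}$ and $e^{d_F}$ entries, with $d_w,d_F\le n$. Suppose that their best entries have errors at most $\epsilon_w,\epsilon_F\le1$. Then

$$
\Psi_n\asymp\epsilon_w\epsilon_F+\min\Big\{\frac{d_w}n+\epsilon_w\sqrt{\frac{d_F}n},\ \ \frac{d_F}n+\epsilon_F\sqrt{\frac{d_w}n}\Big\}.
$$

With no assumption on the labels, this is $\epsilon_w+d_w/n$, whereas the bounds (2) give $\epsilon_w+\sqrt{d_w/n}$.

For arbitrary libraries and any indices $j,l$, take the smallest profiles of the true instance. The region (4) then lies in the union of a square of area $\log(j\vee l)/n$ and a rectangle of area $\|w-w_j\|\,\|F-F_l\|$. Theorem 4.1 thus gives the oracle inequality

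$$
|\operatorname{cov}(\hat C)-\beta|\le C\inf_{j,l}\Big\{\|w-w_j\|\,\|F-F_l\|+\frac{\log(njl)}n\Big\}.
$$

### 6.2 Polynomial entropy

Suppose that a class has known $\epsilon$-nets of logarithmic size $O(\epsilon^{-p})$. Listing them from coarse to fine gives a profile $O(D^{-1/p})$. Let $a(D)=D^{-1/p}$ and $b(D)=D^{-1/q}$ with $p<q\le\infty$, where $q=\infty$ means no assumption on $F$.

| Regime | Bound (2) at the rates $\tau_a,\tau_b$ | Optimal rate $\Psi_n$ |
|---|---|---|
| $p<2$ | $n^{-1/2}+n^{-\frac1{2+p}-\frac1{2+q}}$ | $n^{-\frac2{2+p}}$ |
| $p=2$ | $n^{-\frac14-\frac1{2+q}}$ | $n^{-1/2}\log n$ |
| $p>2$ | $n^{-\frac1{2+p}-\frac1{2+q}}$ | $n^{-\frac{p+q}{p(2+q)}}$ |

For $q=\infty$, the last entry is $n^{-1/p}$. The improvement is polynomial in every row. When $p<2$, the optimal rate does not depend on the more complex nuisance at all. Exchanging the two profiles leaves $\Psi_n$ unchanged, and $p=q$ gives $n^{-2/(2+p)}$.

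## 7 Conclusion

The cost of an unknown covariate shift for valid prediction sets is the area (4). It equals the doubly robust product for two fixed estimates, and it can be polynomially smaller than the product of learning rates when the candidate models remain available during calibration.

The lower bound for general profiles is a worst case over libraries, so particular classes, such as linear spaces, can be easier. We have not determined the additive logarithmic terms, and we do not treat unbounded ratios or $m\ll n$. The procedure enumerates pairs of candidates, so an efficient version for large implicit classes remains open.

## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Barnatchez, K., Josey, K. P., Nethery, R. C., and Parmigiani, G. (2026). Debiased machine learning for conformal prediction of counterfactual outcomes under runtime confounding. arXiv:2604.03772.
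- Gibbs, I., and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *JRSS B*.
- Gu, Y. (2025). Open problem: Structure-agnostic minimax risk for partial linear model. *COLT*.
- Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
- Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Hirshberg, D. A., and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
- Isaev, R., Conrad, A., Belomestny, D., Moulines, E., and Samsonov, S. (2026). Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.
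- Jin, J., and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv preprint.
- Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*.
- Lei, L., and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B*.
- Qiu, H., Dobriban, E., and Tchetgen Tchetgen, E. (2023). Prediction sets adaptive to unknown covariate shift. *JRSS B*.
- Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS B*.

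# Appendix

## A A shift that the data cannot detect

Fix an anchor satisfying Assumption 3.1, and put $\phi(x,y)=\mathbf 1\{y\in C^*(x)\}-c^*(x)$. Then

$$
|\phi|\le1,\qquad \mathbb E_0[\phi\mid X]=0,\qquad \sigma^2(X):=\mathbb E_0[\phi^2\mid X]=c^*(X)(1-c^*(X))\le\tfrac14 .
$$

By condition 3, we can fix $c_0\in(0,1/(2B)]$ such that

$$
Q^0\{|p-\lambda|\le c_0^2\,p\}\le v/2. \tag{7}
$$

Let $K\ge0$. For $k=1,\dots,K$, take a positive integer $M_k$ and numbers $r_k,s_k\in[0,z_k]$, where $\sum_kz_k\le1$.

**Balanced signs.** The measures $P_X^0$, $\sigma^2P_X^0$ and $Q_X^0$ are finite, nonzero and atomless. By Lyapunov's convexity theorem, every measurable set can be split into two parts of equal mass under all three. Apply this repeatedly, and label the resulting cells by sign vectors. We obtain functions $h_{k,j}:\mathcal X\to\{\pm1\}$, for $k\le K$ and $j\le M_k$, that are independent uniform signs under each of the three normalized measures.

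**Alternatives.** For $J=(J_1,\dots,J_K)$ with $J_k\le M_k$, put

$$
U_J=c_0\sum_kr_kh_{k,J_k},\qquad V_J=c_0\sum_ks_kh_{k,J_k},\qquad \rho=c_0^2\sum_kr_ks_k .
$$

Then $|U_J|,|V_J|\le c_0\le1/4$ and $\rho\le c_0^2$. Keep the target covariate law equal to $Q_X^0$, and define instance $J$ by

$$
dP_X^J=(1+U_J)\,dP_X^0,\qquad p_J(y\mid x)=p(y\mid x)\{1+(V_J(x)-\rho)\phi(x,y)\}.
$$

Both expressions define probability laws, and the score remains atomless. The first change leaves $F$ fixed, and the second leaves $w$ fixed. The nuisances are

$$
w^J=\frac{w^0}{1+U_J}\le B,\qquad F^J(t\mid x)=F^0(t\mid x)+(V_J(x)-\rho)\,\mathbb E_0[\phi\,\mathbf 1\{S\le t\}\mid X=x].
$$

For $1\le k\le K+1$, define $w^{J,k}$ and $F^{J,k}$ by deleting the terms numbered $1,\dots,k-1$ from $U_J$, $V_J$ and $\rho$. These functions depend only on $J_k,\dots,J_K$. For $k=K+1$ they equal $w^0$ and $F^0$.

The map $u\mapsto w^0/(1+u)$ is $B$-Lipschitz on $[-1/4,1/4]$. Also $Bc_0\le1/2$ and $c_0+c_0^2\le1/2$. Hence

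$$
\|w^J-w^{J,k}\|_\infty\le\tfrac12\sum_{l<k}r_l,\qquad \|F^J-F^{J,k}\|_\infty\le\tfrac12\sum_{l<k}s_l. \tag{8}
$$

**Proposition A.1.** *Let $\zeta=\prod_k(1+e^{nz_k^2/8}/M_k)-1$. Every procedure, including one that knows $Q_X^0$, satisfies*

$$
\max_J\{\beta-\operatorname{cov}_J(\hat C)\}+\lambda\{\operatorname{len}_0(\hat C)-L_0^*\}\ \ge\ \rho v/2-2\sqrt\zeta .
$$

*Proof.* **The source sample.** We have $dP^J/dP^0=1+U_J+W_J\phi$, where

$$
W_J=(1+U_J)(V_J-\rho)=c_0\sum_k(s_k-\rho r_k)h_{k,J_k}+c_0^2\sum_{k<l}(r_ks_l+r_ls_k)h_{k,J_k}h_{l,J_l}.
$$

The definition of $\rho$ cancels the constant term. For two indices $J,J'$, let $I=\{k:J_k=J'_k\}$ and $\Sigma=\sum_{k\in I}z_k^2\le1$. Distinct monomials in the signs are orthogonal, and $|s_k-\rho r_k|\le z_k$. Therefore

$$
\mathbb E_0\Big[\frac{dP^J}{dP^0}\frac{dP^{J'}}{dP^0}\Big]
=1+\mathbb E_0[U_JU_{J'}]+\mathbb E_0[\sigma^2W_JW_{J'}]
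\le1+c_0^2\Sigma+\tfrac14(c_0^2\Sigma+2c_0^4\Sigma^2)\le e^{\Sigma/8}.
$$

The left side equals one if $I$ is empty.

Let $R_J$ be the likelihood ratio of the whole labeled sample, and let $J,J'$ be independent and uniform. A given set $I$ occurs with probability at most $\prod_{k\in I}M_k^{-1}$. Summing over nonempty sets gives

$$
\mathbb E_{J,J'}\big[\mathbb E_0(R_JR_{J'})\,\mathbf 1\{I\ne\emptyset\}\big]\le\zeta. \tag{9}
$$

In particular, $\bar R=\mathbb E_JR_J$ satisfies $\mathbb E_0(\bar R-1)^2\le\zeta$.

**The test point.** Let $\chi(x,y)$ be the probability that $y\in\hat C(x)$, given the labeled sample. It is the same function of that sample in every instance, because the unlabeled sample always has the same law. Define the probability measure $d\bar Q=(1-\rho\phi)\,dQ^0$. Then

$$
\mathbb E_J\operatorname{cov}_J(\hat C)=\mathbb E_0\Big[\bar R\int\chi\,d\bar Q\Big]+\mathbb E_0\int\chi\,\phi\;\mathbb E_J[R_JV_J]\,dQ^0 .
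$$

The first term is at most $\mathbb E_0\int\chi\,d\bar Q+\sqrt\zeta$. By Cauchy–Schwarz, the square of the second is at most

$$
\mathbb E_{J,J'}\Big[\mathbb E_0(R_JR_{J'})\int V_JV_{J'}\,dQ_X^0\Big].
$$

The integral vanishes when $I$ is empty and is at most one otherwise. By (9), this expression is at most $\zeta$. Thus

$$
\min_J\operatorname{cov}_J(\hat C)\le\mathbb E_0\int\chi\,d\bar Q+2\sqrt\zeta. \tag{10}
$$

**Coverage against size.** Let $\chi^*(x,y)=\mathbf 1\{y\in C^*(x)\}$. The product $(\chi-\chi^*)(p-\lambda)$ is nonpositive, so pointwise

$$
(\chi-\chi^*)\{p(1-\rho\phi)-\lambda\}\le|\chi-\chi^*|\,(\rho p-|p-\lambda|)\le\rho p\,\mathbf 1\{|p-\lambda|\le\rho p\}.
$$

Integrate against $Q_X^0\otimes\nu$, take expectations, and apply (7). Since $\int\chi^*d\bar Q=\beta-\rho v$, we obtain

$$
\mathbb E_0\int\chi\,d\bar Q-(\beta-\rho v)-\lambda\{\operatorname{len}_0(\hat C)-L_0^*\}\le\rho v/2 .
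$$

Combining this with (10) proves the claim. ∎

## B Technical lemmas

Since $\bar a$ is nonincreasing, $\bar a(z)\ge z$ for $z<\tau_a$, and $\bar a(z)<z$ for $z>\tau_a$. Letting the argument decrease to $\tau_a$ in the second statement shows that $\bar a(z)\le\tau_a$ for every $z>\tau_a$. The same facts hold for $\bar b$.

**Lemma B.1 (The area).** *If $\tau_a\le\tau_b$, then (5) holds.*

*Proof.* Up to null sets, the part of the region with $s\le r$ is the triangle $s\le r<\tau_a$. Its area is $\tau_a^2/2$. The part with $r\le s$ has area

$$
\int_0^{\tau_b}\min\{s,\bar a(s)\}\,ds=\frac{\tau_a^2}2+\int_{\tau_a}^{\tau_b}\bar a(s)\,ds .
$$

Adding the two gives the identity. The inequality follows from $\bar a(s)\le\tau_a$ for $s>\tau_a$. ∎

**Lemma B.2 (Choice of resolutions).** *For $n\ge2$, there are $K\ge0$ and numbers $z_k\in[3\tau_0,1/2]$ and $r_k,s_k\in[0,z_k]$, for $k\le K$, such that $z_{k+1}=z_k/2$ for $k<K$,*

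$$
\sum_{k:z_k>z}r_k\le2\bar a(z),\qquad \sum_{k:z_k>z}s_k\le2\bar b(z)\qquad\text{for all }z\ge0, \tag{11}
$$

*and $\Psi_n\le10\sum_kr_ks_k+36\tau_0^2$.*

*Proof.* By symmetry, assume $\tau_a\le\tau_b$. Put $\tau=\max\{\tau_a,6\tau_0\}$. If $\tau_b<\tau$, then $\Psi_n\le36\tau_0^2$, and we take $K=0$.

Otherwise let $z_k=2^{-k}\tau_b$, and let $K\ge1$ be the last index with $z_K\ge\tau/2$. Then $z_K<\tau$. Set

$$
A_0=0,\qquad A_k=\min\{\bar a(z_k),z_K\},\qquad r_k=A_k-A_{k-1},\qquad s_k=z_k .
$$

The sequence $A_k$ is nondecreasing, so $0\le r_k\le z_K\le z_k$. The first sum in (11) is either empty or telescopes to some $A_k\le\bar a(z_k)\le\bar a(z)$. The second is either empty or at most $2z_1\le2\bar b(z_1)\le2\bar b(z)$.

For $z\in[z_k,2z_k]$, we have $\min\{z,\bar a(z)\}\le\min\{\bar a(z_k),\tau_a\}\le2A_k$. By Lemma B.1,

$$
\Psi_n\le2\int_0^{\tau_b}\min\{z,\bar a(z)\}\,dz\le z_K^2+4\sum_kA_kz_k .
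$$

If $\tau=\tau_a$, then $z_K<\tau_a$, so $z_K^2=A_Kz_K$. Otherwise $z_K^2\le36\tau_0^2$. Finally, summation by parts gives

$$
\sum_kr_ks_k=A_Kz_K+\sum_{k<K}A_k(z_k-z_{k+1})\ge\tfrac12\sum_kA_kz_k .
$$

These bounds prove the last assertion. ∎

## C Proof of Theorem 4.1

### C.1 Near-orthogonality of the residuals

Condition on the first fold, and fix a finite $t\in\mathcal T$. Put $g^w=w/B$ and $g^F=F(t\mid\cdot)$. For sequences $h=(h_1,\dots,h_N)$ of functions, define

$$
\langle h,h'\rangle_*=\frac1N\sum_i\langle h_i,h'_i\rangle,
$$

with norm $\|\cdot\|_*$. We identify a single function with a constant sequence. From now on, $g_0^\ell$ denotes the sequence of forecasts $(\hat g_i^\ell)_i$. The residuals are $u^\ell=g^\ell-g_0^\ell$, and they are bounded by one in absolute value.

**Lemma C.1.** *With probability at least $1-2n^{-2}$, the following holds for all $k,\ell\in\{w,F\}$, all $z\in[\tau_0,2]$, and all $0\le j,l\le e^{nz^2}$:*

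$$
|\langle g_j^k-g_l^k,\ u^\ell\rangle_*|\le Cz\,\big(\|g_j^k-g_l^k\|_*+1/n\big). \tag{12}
$$

*Proof.* Fix $\ell$. Write $\varphi_{\iota,i}=\varphi_\iota(\cdot,\hat g_i(\cdot))$, and let $\mathbb E_i$ denote expectation given the earlier rounds. Since $\mathbb E_Qf=\langle f,w\rangle$ and $w\le B$,

$$
|\xi^\ell_{\iota,i}|\le\tfrac12,\qquad \mathbb E_i\,\xi^\ell_{\iota,i}=\tfrac12\langle\varphi_{\iota,i},u_i^\ell\rangle,\qquad \mathbb E_i(\xi^\ell_{\iota,i})^2\le\|\varphi_{\iota,i}\|^2 .
$$

The conditional expected change in $\sum_\iota\Gamma_\iota^\ell$ during round $i$ is $\frac12\langle H^\ell(\cdot,\hat g_i(\cdot)),u_i^\ell\rangle$. It is nonpositive by (6) with $q'=g^\ell(x)$. The final accounts therefore satisfy $\mathbb E\sum_\iota\Gamma^\ell_\iota\le1$.

Put

$$
\Xi_\iota=\sum_i\Big\{\tfrac12\langle\varphi_{\iota,i},u_i^\ell\rangle-2\|\varphi_{\iota,i}\|^2\Big\}.
$$

For $|\xi|\le1/2$, we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$. Thus

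$$
\mathbb E_i(1+\xi^\ell_{\iota,i})^{-1}\le\exp\big\{-\tfrac12\langle\varphi_{\iota,i},u_i^\ell\rangle+2\|\varphi_{\iota,i}\|^2\big\}.
$$

Iterating over the rounds gives $\mathbb E[e^{\Xi_\iota}\pi_\iota/\Gamma_\iota^\ell]\le1$. By Cauchy–Schwarz,

$$
\mathbb E\sum_\iota\pi_\iota e^{\Xi_\iota/2}\le\Big(\mathbb E\sum_\iota\Gamma_\iota^\ell\Big)^{1/2}\Big(\mathbb E\sum_\iota\frac{\pi_\iota^2e^{\Xi_\iota}}{\Gamma_\iota^\ell}\Big)^{1/2}\le1 .
$$

By Markov's inequality, with probability at least $1-n^{-2}$ we have $\Xi_\iota\le2\log(n^2/\pi_\iota)$ for every bet simultaneously.

Work on this event, and let $h=g_j^k-g_l^k$. Clipping a number $x$ to $[-1/2,1/2]$ changes it by at most $x^2/2$ and does not increase its absolute value. Since $|u^\ell|\le1$, the bet $\iota=(k,j,l,\eta)$ gives

$$
\eta\,\langle h,u^\ell\rangle_*\le5\eta^2\|h\|_*^2+\frac4N\log\frac{n^2}{\pi_\iota}.
$$

Let $\omega=\max\{\|h\|_*,1/n\}\le1$, and choose $\eta\in2^{\mathbb Z}$ in $[z/\omega,2z/\omega)$. Then $\max\{\eta,1/\eta\}\le4n$. Hence $\log(n^2/\pi_\iota)\le C(\log n+nz^2)\le Cnz^2$. It follows that $\langle h,u^\ell\rangle_*\le Cz\omega$.

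Exchanging $j$ and $l$ handles the other sign. A union bound over $\ell$ completes the proof. ∎

### C.2 The bias of the score

Let $\tilde G(t)$ be the mean of $\psi_t$ on a fresh triple, given the first two folds.

**Lemma C.2.** *On the event of Lemma C.1, $|\tilde G(t)-G(t)|\le C(\Psi_n+\tau_0^2)$.*

*Proof.* Taking expectations in the definition of $\psi_t$ gives

$$
\tilde G(t)=B\langle g^w,g_0^F\rangle_*+B\langle g_0^w,u^F\rangle_*=G(t)-B\langle u^w,u^F\rangle_* .
$$

By (3), for each $z$ there are library entries $g^w_{[z]}$ and $g^F_{[z]}$, of index at most $e^{nz^2}$, with

$$
\|g^w-g^w_{[z]}\|\le\bar a(z),\qquad \|g^F-g^F_{[z]}\|\le\bar b(z).
$$

These bounds and (12) are symmetric in the two nuisances. We may therefore assume $\tau_a\le\tau_b$.

First let $z\in[\tau_0,2]$ with $z>\tau_a$, so that $\bar a(z)\le z$. Write $u^w=(g^w_{[z]}-g_0^w)+(g^w-g^w_{[z]})$ and take the inner product with $u^w$. By (12),

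$$
\|u^w\|_*^2\le Cz\,(\|u^w\|_*+z+1/n)+z\|u^w\|_* .
$$

Thus $\|u^w\|_*\le Cz$. In the same way, $\|u^F\|_*\le Cz$ whenever $z\in[\tau_0,2]$ and $z>\tau_b$.

Now put $z_k=2^k\max\{\tau_a,\tau_0\}$, and let $K\ge1$ be the first index with $z_K>\tau_b$. Then $z_K\le2$, $\|u^w\|_*\le Cz_1$ and $\|u^F\|_*\le Cz_K$. Decompose

$$
u^w=(g^w_{[z_1]}-g_0^w)+\sum_{k=2}^K(g^w_{[z_k]}-g^w_{[z_{k-1}]})+(g^w-g^w_{[z_K]}).
$$

The first term has norm at most $Cz_1$, and the $k$th increment has norm at most $2\bar a(z_{k-1})$. Apply (12) to these terms and Cauchy–Schwarz to the last one. This gives

$$
|\langle u^w,u^F\rangle_*|\le C\Big(z_1^2+\sum_{k=2}^Kz_k\{\bar a(z_{k-1})+1/n\}+z_K\bar a(z_K)\Big)
\le C\Big(z_1^2+\sum_{k=2}^Kz_k\bar a(z_k)\Big).
$$

For $2\le k\le K$, the intervals $[z_k/4,z_k/2]$ lie in $[\tau_a,\tau_b]$ and have disjoint interiors. By monotonicity, $z_k\bar a(z_k)\le4\int_{z_k/4}^{z_k/2}\bar a$. The claim now follows from (5). ∎

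### C.3 Calibration of the threshold

Put $\Delta=\Psi_n+\tau_0^2$. Let $\mathcal E$ be the event, determined by the first three folds, on which the following statements hold.

1. $G$ increases by at most $2B\log n/N$ between consecutive grid points.
2. $|\tilde G(t)-G(t)|\le C\Delta$ for every $t\in\mathcal T$.
3. $|\hat G(t)-\tilde G(t)|\le\delta$ for every $t\in\mathcal T$.

The source probabilities of the $N+1$ grid gaps are uniform spacings. Each exceeds $2\log n/N$ with probability at most $n^{-2}$, and target probabilities are at most $B$ times larger. This controls statement 1. Lemmas C.1 and C.2 control statement 2. For statement 3, each $\psi_t$ takes values in $[-B,B+1]$, so Hoeffding's inequality bounds the failure probability at one threshold by $2e^{-18\log^2n}$. A union bound gives $\Pr(\mathcal E)\ge1-2/n$.

**Part (ii).** On $\mathcal E$, we have $|G(\mu_\pm)-\beta|\le4\delta+C\Delta$. Each $\mu_\pm$ is supported on consecutive grid points. By statement 1, every possible value of $T$ satisfies $|G(T)-\beta|\le4\delta+C\Delta$. This proves (ii).

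**Part (i).** Condition on the first three folds, and suppose that $\mathcal E$ holds. Both $\tilde G(\mu_+)-\beta$ and $\beta-\tilde G(\mu_-)$ lie in $[2\delta,4\delta]$. Hence

$$
\tilde G(\mu_\theta)-\beta=\gamma(\theta-\theta^*)\qquad\text{for some }\gamma\in[4\delta,8\delta],\ \theta^*\in[1/3,2/3].
$$

Our choice of $\kappa$ gives $\log n/N\le\kappa\gamma\le1$.

The variables $e_i=\psi_{\mu_{\theta_{i-1}}}(O_i)-\tilde G(\mu_{\theta_{i-1}})$ are martingale differences bounded by $\bar B$. Use them to define an auxiliary sequence without clipping:

$$
\bar\theta_i-\theta^*=(1-\kappa\gamma)^i(\tfrac12-\theta^*)-\kappa\sum_{j\le i}(1-\kappa\gamma)^{i-j}e_j . \tag{13}
$$

The first term has absolute value at most $1/6$. The squared coefficients of the $e_j$ sum to at most $\kappa/\gamma\le1/(144\bar B^2\log n)$. By Azuma's inequality, the second term exceeds $1/6$ in absolute value with probability at most $2n^{-2}$.

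With probability at least $1-1/n$, therefore, all the $\bar\theta_i$ lie in $[0,1]$. On that event, induction shows that clipping never occurs and $\theta_i=\bar\theta_i$ for all $i$. In every case, (13) gives $\gamma|\theta_N-\bar\theta_N|\le2\gamma+\bar B\le C$. Taking expectations in (13), we obtain

$$
\big|\mathbb E\,\tilde G(\mu_{\theta_N})-\beta\big|=\gamma\,|\mathbb E\theta_N-\theta^*|\le\gamma(1-\kappa\gamma)^N+C/n\le C/n .
$$

By statement 2, the conditional mean of $G(T)$ is within $C\Delta$ of $\beta$. The complement of $\mathcal E$ contributes at most $2/n$. Since $\operatorname{cov}(\hat C)=\mathbb E\,G(T)$, this proves (i).

**Part (iii).** By (ii) and $\Psi_n\le1$, we have $\mathbb E(G(T)-\beta)^2\le C(\Psi_n+\log^2n/n)$. Take expectations in Definition 3.1 at $t=T$, and use (i) for the linear term.

**Part (iv).** Let $C_1$ be the constant in (i), and put $\beta'=\beta+C_1\Delta$. If $\beta'\le1-\alpha/2$, run the procedure at level $\beta'$. The proofs of (i) and (ii) apply unchanged, by the choice of $n_0$. Coverage then lies in $[\beta,\beta+2C_1\Delta]$, and the proof of (iii) goes through with a larger constant.

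If $\beta'>1-\alpha/2$, return $\mathcal Y=C_\infty$, which is valid. At a regular instance, its excess size is at most $2\Lambda\alpha\le4C_1\Lambda\Delta$. ∎

## D Proofs of Theorems 3.2 and 5.1

**Proof of Theorem 3.2.** Use the construction of Appendix A with $K=1$, $z_1=1$, $r_1=\epsilon_w$ and $s_1=\epsilon_F$. By (8) with $k=2$, every alternative belongs to $\mathcal M_1$, with errors bounded in supremum norm. This holds for every $M_1$. For fixed $n$, we have $\zeta\to0$ as $M_1\to\infty$. Proposition A.1 gives the theorem with $c=c_0^2v/2$. ∎

**Proof of Theorem 5.1.** Take $K,z_k,r_k,s_k$ from Lemma B.2, and set $M_k=\lfloor e^{nz_k^2/2}\rfloor$. Then $\sum_kz_k\le1$, $nz_k^2\ge9\log n$, $M_k\ge2$ and $K\le n$.

*The libraries.* List the functions $w^{J,k}$ in blocks, in the order $k=K+1,K,\dots,1$. Block $k$ has one entry for each value of $(J_k,\dots,J_K)$. List the functions $F^{J,k}$ in the same order. The first entries are $w^0$ and $F^0$. For $k\le K$, the number of entries up to the end of block $k$ is at most

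$$
2\prod_{l\ge k}M_l\le2\exp\Big(\frac n2\sum_{l\ge k}z_l^2\Big)\le2e^{2nz_k^2/3}\le e^{nz_k^2}.
$$

*Membership in the model.* Fix $J$ and $D=nz^2\ge0$. Let $k$ be the first index with $z_k\le z$, or let $k=K+1$ if there is none. The entries $w^{J,k}$ and $F^{J,k}$ then have index at most $e^D$. The deleted terms are exactly those with $z_l>z$. By (8) and (11),

$$
\|w^J-w^{J,k}\|_\infty\le\bar a(z)\le a(D),\qquad \|F^J-F^{J,k}\|_\infty\le\bar b(z)\le b(D).
$$

So every alternative belongs to the model. The anchor belongs to it as well, since its nuisances are the first entries.

*Conclusion.* For each $k$,

$$
e^{nz_k^2/8}/M_k\le2e^{-3nz_k^2/8}\le2n^{-3}.
$$

Hence $\zeta\le e^{2/n^2}-1\le4/n^2$. Lemma B.2 gives $\rho\ge c_0^2(\Psi_n-36\tau_0^2)/10$. By Proposition A.1, the left side of the claimed inequality is at least

$$
\frac{c_0^2v}{20}\Big(\Psi_n-\frac{36\log n}n\Big)-\frac4n\ \ge\ \frac{c_0^2v}{20}\,\Psi_n-\frac{6\log n}n,
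$$

where we used $c_0\le1/4$, $v\le1/4$ and $n\ge2$. ∎
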